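# Independent steering of non-interacting magneto-elastic filaments by one weak uniform field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many elastic, uniformly magnetized filaments, in the plane or in space, driven by one spatially uniform field. They obey the nonlinear equations of resistive force theory, do not interact, and differ at most by the drag of a point head. We prove that an arbitrarily weak field can take them, exactly and in finite time, from any states of finite energy to any straight placements if and only if the drag is anisotropic and the head drags are positive and pairwise distinct. With anisotropic drag and positive, possibly equal, head drags, they can still be made to converge to arbitrary positions, unless two with equal heads start as translates of each other.

## 1. Introduction

Flexible magnetic tails give a simple way to propel microscopic devices [1]. Applications would use many such devices at once. A distant magnet, however, sends the same two or three signals to all of them, while each tail has infinitely many degrees of freedom.

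Control theory has mostly treated a single swimmer made of a few rigid links. Alouges, DeSimone, Giraldi and Zoppello [2] showed that a symmetric three-link swimmer starting from a symmetric shape cannot translate, and that a swimmer with a head drifts under a small sinusoidal field. They left controllability open. Local results and obstructions for two and three links were then found in [3, 4, 5]. An obstruction for a swimmer with a magnetic head appears in [6], which lists the spatial case as open. For continuous filaments, well-posedness without a head or a field is studied in [7, 8], and controllability is known when the whole shape is the control [9].

Independent steering by a uniform field usually relies on differences built into the swimmers. Examples are rigid helices with distinct frequency responses [10], and a pair of soft swimmers whose magnetizations give them different headings [11].

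Our aim is to decide when one field controls any given number of continuous filaments. Theorem 1 gives a necessary and sufficient condition for global exact controllability to straight states: anisotropic drag, and positive, distinct head drags. Theorem 2 allows equal positive heads if only the limiting positions are prescribed. Any difference in initial shape or orientation is then enough. Theorem 3 is an approximate version for infinitely many identical straight swimmers in space. To our knowledge, no global exact controllability result has been published for continuous filaments driven by a uniform field.

We use the physical assumptions of [2]: local drag, a tangential magnetization of fixed size, and no stray fields. We also neglect twist, contact, and all interactions between swimmers. We give no bound on the steering time.

Section 2 sets up the model. Section 3 treats distinct heads, and Section 4 allows equal ones. Section 5 discusses what remains open.

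## 2. Modeling

### 2.1 Equations of motion

Let $d\in\{2,3\}$. A swimmer is a curve $r(s,t)\in\mathbb R^d$, $0\le s\le1$, with unit tangent $\tau=r_s$. Its length, bending stiffness, magnetization and normal drag coefficient are scaled to $1$. The tangential drag coefficient is $\xi>0$. The head, at $p(t)=r(0,t)$, has drag $\gamma\ge0$ and transmits no torque.

Put $P_\tau=\mathrm{Id}-\tau\otimes\tau$ and $R_\tau=\xi\,\tau\otimes\tau+P_\tau$. With $F$ the internal force and $\mathbf H(t)\in\mathbb R^d$ the field, the balances of forces and torques are

$$R_\tau r_t=F_s,\qquad P_\tau(\tau_{ss}+F+\mathbf H)=0,\qquad |\tau|=1,\tag{1}$$

$$\tau_s|_{s=0,1}=0,\qquad F|_{s=1}=0,\qquad F|_{s=0}=\gamma\dot p.\tag{2}$$

Fields are of class $H^1$ in time. A *state* is a curve $r\in H^2(0,1)$ with $|r_s|=1$, and distances between states are measured in $H^2$. A solution on $[0,T]$ has

$$r\in C_tH^2\cap L^2_tH^4\cap H^1_tL^2,\qquad \gamma p\in H^1(0,T),\qquad F\in L^2_tH^1.$$

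Define

$$\mu=ds+\gamma\delta_0,\qquad \bar s=\frac1{2(1+\gamma)},\qquad I=\int(s-\bar s)^2d\mu=\frac13-\frac1{4(1+\gamma)}.$$

The *center* $z(r)$ is the $\mu$-average of $r$, and the *bending* is $\beta(r)=\|r_{ss}\|_{L^2}$. When $\beta$ is small, the *direction* $e(r)$ is the unit vector along $\int(s-\bar s)r\,d\mu$. We write $(z,e)$ for the straight state $z+(s-\bar s)e$.

### 2.2 Well-posedness and relaxation

**Proposition 1.**

(a) *For every state and every field there is a unique local solution.*

(b) *Let $L>0$. If the initial bending and $\|\mathbf H\|_{H^1(0,L)}$ are small enough, the solution exists on $[0,L]$ and depends smoothly on the initial state and the field.*

(c) *If $\mathbf H=0$, the solution is global and tends to a straight state $r_\infty$, with*
$$\beta(r(t))\le e^{-ct}\beta(r(0)),\qquad \|r(t)-r_\infty\|_{H^2}\le C\beta(r(t)).$$
*Moreover $\tau\in C^1((0,\infty);H^1)$, and $\|\tau_t\|_{H^1}=O(e^{-ct})$ as $t\to\infty$.*

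*Proof.* We follow the maximal regularity method of [12].

*Step 1: an equation for the tangent.* Let $V\subset H^1(0,1;\mathbb R^d)$ consist of the functions vanishing at $1$, and also at $0$ if $\gamma=0$. We regard $V\subset L^2\subset V^*$. For a unit field $\nu\in H^1$, let $K_\nu:V^*\to V$ be the Riesz map of the scalar product

$$a_\nu(F,\Phi)=\int R_\nu^{-1}F_s\cdot\Phi_s\,ds+\gamma^{-1}F(0)\cdot\Phi(0),$$

the last term being omitted if $\gamma=0$.

For $\Phi\in V$ we have $\int\tau\cdot\Phi=-\int r\cdot\Phi_s-p\cdot\Phi(0)$. Hence the force balance and the conditions on $F$ give $F=-K_\tau\tau_t$. Conversely, if this relation holds, integrating $r_t=R_\tau^{-1}F_s$ and $\gamma\dot p=F(0)$ preserves that identity and recovers the curve.

For nonvanishing $\tau\in H^1$, put $\nu=\tau/|\tau|$, $Q_\nu=\nu\otimes\nu$ and

$$\mathcal R(\tau)=P_\nu K_\nu P_\nu+Q_\nu K_\nu Q_\nu.$$

Functions in $H^1$ multiply $V$ and $V^*$. So $\mathcal R(\tau):V^*\to V$ is symmetric, coercive and smooth in $\tau$. For unit $\tau$, system (1)–(2) is equivalent to

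$$\mathcal R(\tau)\tau_t=\tau_{ss}+|\nu_s|^2\tau+P_\nu\mathbf H,\qquad \tau_s|_{s=0,1}=0.\tag{3}$$

Equation (3) preserves the constraint. Indeed $\varrho=|\tau|$ satisfies $\nu\cdot K_\nu(\varrho_t\nu)=\varrho_{ss}$, so

$$\tfrac12\tfrac d{dt}\|\varrho_s\|_{L^2}^2=-\langle\varrho_t\nu,K_\nu(\varrho_t\nu)\rangle.$$

If $\varrho=1$ initially, this forces $\varrho_t=0$. Here and below, chain rules in $V^*$ follow by mollifying in time.

*Step 2: a linear problem.* Let $W$ be the complement of $V$ in $H^1$ formed by the constants, together with the multiples of $\cos\pi s$ if $\gamma=0$. On the time interval $(0,1)$, set

$$X=\{w\in L^2_tH^3\cap H^1_tV^*: w_s|_{s=0,1}=0\},\qquad Y=L^2_tV\oplus H^{1/4}_tW.$$

Interpolation between $H^3$ and $H^{-1}$ gives $X\subset C_tH^1\cap H_t^{3/5}H^{3/5}$ [13]. We claim that, for symmetric coercive $\mathcal B:V^*\to V$, the problem

$$\mathcal Bw_t-w_{ss}+w=f,\qquad w|_{t=0}=w_0$$

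has a unique solution in $X$, with $\|w\|_X\le C(\|w_0\|_{H^1}+\|f\|_Y)$. The constant depends only on the norms of $\mathcal B^{\pm1}$.

Give $V^*$ the scalar product defined by $\mathcal B$. The operator $A=\mathcal B^{-1}(1-\partial_s^2)$ is positive and self-adjoint, with form domain $H^1$ and domain

$$\{w\in H^3:\ w_s|_{s=0,1}=0,\ w-w_{ss}\in V\}.$$

The spectral theorem gives uniqueness, and proves the claim for $f\in L^2_tV$.

Since $1-\partial_s^2$ maps $W$ onto itself, it remains to treat $w_0=0$ and $f=g(t)(\varphi-\varphi'')$ with $\varphi\in W$. Extend $g$ by zero, which is a bounded operation on $H^{1/4}$. The causal solution of $w_t+A(w-g\varphi)=0$ has Fourier transform $\hat g\,A(i\omega+A)^{-1}\varphi$.

Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1\in D(A)$. For $\varphi_2$ we take suitable multiples of $s^2$ and $(1-s)^2$, cut off at distance $\ell=\frac12(1+|\omega|)^{-1/4}$ from the respective ends. Then

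$$\|\omega A(i\omega+A)^{-1}\varphi\|\le\|A\varphi_1\|+|\omega|^{1/2}\|A^{1/2}\varphi_2\|\le C\big(\ell^{-1/2}+|\omega|^{1/2}\ell^{3/2}\big)\le C(1+|\omega|)^{1/8}.$$

Thus $w_t\in L^2_tV^*$ and $w-g\varphi\in L^2_tD(A)$, which proves the claim.

*Step 3: a fixed point.* Choose a smooth unit field $\tau_*(s)$, with $\tau_*'=0$ at the ends, close in $H^1$ to the initial tangent. With $w=\tau-\tau_*$ and $\mathcal B=\mathcal R(\tau_*)$, equation (3) is the linear problem with $f=N_1+N_2$, where

$$N_1=(\mathcal B-\mathcal R(\tau))w_t,\qquad N_2=\tau_*''+w+|\nu_s|^2\tau+P_\nu\mathbf H.$$

On a small ball of radius $\rho$ in $X$, the map $N_1$ is smooth and $C\rho$-Lipschitz into $L^2_tV$, uniformly in $\tau_*$. The map $N_2$ is smooth, bounded and Lipschitz into $Y'=L_t^{8/3}V\oplus H_t^{3/5}W$. To see this, note that $w_s\in L^8_tL^\infty$ and $w_{ss}\in L^4_tL^2$, that $\nu_s$ vanishes at the ends, and that the end values of $w$ lie in the algebra $H_t^{3/5}$.

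Let $X_T,Y_T$ be the spaces of restrictions to $(0,T)$, with quotient norms. The preceding estimates hold there uniformly in $T\le1$. Functions vanishing near $t=0$ are dense in $Y$, so $\|f\|_{Y_T}\to0$ as $T\to0$. This convergence is uniform on bounded subsets of $Y'$, by Hölder's inequality and the compactness of $H^{3/5}\subset H^{1/4}$.

Choosing first $\rho$, then $\tau_*$, then $T$, we obtain a contraction on the ball in $X_T$. By Step 2, any other solution lies in that ball for small $T$. This proves (a). The fixed point depends smoothly on the data. Taking $\tau_*$ constant and iterating finitely often proves (b).

*Step 4: relaxation.* If $\mathbf H=0$, testing (3) with $\tau_t$ gives $\frac12\frac d{dt}\beta^2=-a_\tau(F,F)$. Also $(|\tau_s|^2)_s=-2\tau_s\cdot F$, whence

$$\|\tau_s\|_\infty\le\|F_s\|_{L^2},\qquad \big\||\tau_s|^2\big\|_{H^1}\le C\beta\|F\|_{H^1}.\tag{4}$$

Since $\tau_{ss}=-P_\tau F-|\tau_s|^2\tau$, the tangent belongs to $L^2_tH^3\cap H^1_tV^*$ on any finite interval of existence. It therefore has an $H^1$ limit at the endpoint and can be continued.

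The first bound in (4) gives the decay of $\beta$. The bound $\int_t^{t+1}\|r_t\|_{L^2}^2\le C\beta(r(t))^2$ then gives the convergence.

For time regularity we use Angenent's parameter trick [14]. The function $\tau(\lambda t)$ solves (3) with $\lambda^{-1}\mathcal R$ in place of $\mathcal R$, and the fixed point is smooth in $\lambda$ near $1$. The time $T$ in Step 3 is locally uniform in the data, so $\tau$ is smooth into $H^1$ for $t>0$. For fixed small $t>0$, the derivative $\tau_t(t)$ is smooth in the initial state and vanishes at straight states. This gives its decay. ∎

By (b) and (c), the limit $r_\infty$ depends continuously on initial states of small bending.

### 2.3 Small deflections

A straight swimmer $(z,e)$ stays at rest in a parallel field $g(t)e$. Add a small field $\mathbf H_1$. To first order there is no longitudinal motion, and the deflection $y\perp e$ satisfies

$$\frac d{dt}\int y\phi\,d\mu+\int(y_{ss}\phi''+g\,y_s\phi')\,ds=(\phi(1)-\phi(0))P_e\mathbf H_1\qquad(\phi\in H^2).\tag{5}$$

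Until Section 4 we take $g=0$ and $\mathbf H_1=\mathbf H$. Given a nearly straight initial state $r_0$, let $\bar r$ be the straight state with the same center and direction $e$. Start (5) from $P_e(r_0-\bar r)$. Proposition 1(b) gives

$$\sup_{t\le L}\|r-\bar r-y\|_{H^2}+\|r_t-y_t\|_{L^2_tL^2}\le C_L\big(\beta(r_0)+\|\mathbf H\|_{H^1}\big)^2.\tag{6}$$

When $\mathbf H=0$, equation (5) conserves $\int y\,d\mu$ and $\int(s-\bar s)y\,d\mu$. Summing (6) over unit time intervals therefore yields

$$|z(r_\infty)-z(r_0)|+|e(r_\infty)-e(r_0)|\le C\beta(r_0)^2.\tag{7}$$

The form $\int\varphi''\phi''$ on $L^2(\mu)$ has discrete spectrum, and its kernel consists of the affine functions. Let $\Lambda(\gamma)$ be its set of positive eigenvalues, with normalized eigenfunctions $\varphi_\lambda$. The modes $y_\lambda=\int y\varphi_\lambda\,d\mu$ obey

$$\dot y_\lambda=-\lambda y_\lambda+b_\lambda P_e\mathbf H,\qquad b_\lambda=\varphi_\lambda(1)-\varphi_\lambda(0).\tag{8}$$

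Without a head, every other $b_\lambda$ vanishes by symmetry. Any head makes all of them nonzero.

**Lemma 1.** *For $\gamma>0$ the positive eigenvalues are simple, and $|b_\lambda|\ge c\exp(-\lambda^{1/4})$. For distinct positive heads the sets $\Lambda(\gamma)$ are disjoint. A finite union of them is uniformly separated and has $O(x^{1/4})$ elements below $x$.*

*Proof.* Put $\lambda=k^4$. The eigenvalue problem is $\varphi''''=\lambda\varphi$ with

$$\varphi''(0)=\varphi''(1)=\varphi'''(1)=0,\qquad \varphi'''(0)=\gamma\lambda\varphi(0).$$

The first three conditions determine $\varphi$ up to a factor. With $x=1-s$,

$$\varphi=(\sinh k-\sin k)(\cosh kx+\cos kx)-(\cosh k-\cos k)(\sinh kx+\sin kx).$$

The last condition reads $f_1=\gamma kf_2$, where

$$f_1=\cosh k\cos k-1,\qquad f_2=\cosh k\sin k-\sinh k\cos k.$$

At a common zero of $f_1$ and $f_2$, the identity $\cos^2k+\sin^2k=1$ gives $\cosh k=1$. So neither function vanishes at a positive eigenvalue, and the spectra are disjoint.

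Put $a_\pm=\cosh\frac k2\sin\frac k2\pm\sinh\frac k2\cos\frac k2$. Then $f_1=-2a_+a_-$, and

$$\varphi(1)-\varphi(0)=2\sinh k\,(1-\cos k)+2\sin k\,(\cosh k-1)=8a_+\sinh\tfrac k2\,\sin\tfrac k2.$$

Here $a_+\ne0$ because $f_1\neq0$. If $\sin\frac k2=0$, then $f_1>0>f_2$, which is impossible. Thus $b_\lambda\ne0$.

The function $(f_2-f_1/(\gamma k))/\cosh k$ and its derivative are asymptotic to $\sin k-\cos k$ and its derivative. Hence there is exactly one large root near each $m\pi+\pi/4$, and no others. It satisfies $\tan k=1+1/(\gamma k)+O(e^{-k})$, so

$$k=m\pi+\frac\pi4+\frac1{2\pi\gamma m}+O(m^{-2}).$$

This gives the counting bound, and shows that the gaps in a finite union tend to infinity. Finally, $\varphi(1)-\varphi(0)\sim e^k$ and $\|\varphi\|_\infty\le Ce^{2k}$, which gives the bound on $b_\lambda$. ∎

## 3. Steering several swimmers with one weak field

Consider $n\ge1$ swimmers with the same $\xi$ and head drags $\gamma_1,\dots,\gamma_n\ge0$, all driven by the same field.

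**Theorem 1.** *The following are equivalent.*

(i) *$\xi\ne1$, and the $\gamma_i$ are positive and pairwise distinct.*

(ii) *For every $h>0$, all initial states $r_1,\dots,r_n$ and all straight states $r_1',\dots,r_n'$, there are $T>0$ and $\mathbf H\in H_0^1(0,T)$ with $|\mathbf H|\le h$ such that swimmer $i$ is exactly in state $r_i'$ at time $T$, for every $i$.*

(iii) *Every $n$-tuple of straight states can be steered to every other by some field.*

### 3.1 Three obstructions

Clearly (ii) implies (iii). We show that (iii) implies (i). Integrating the force balance gives

$$\frac d{dt}\Big(\gamma p+\xi\int r\,ds\Big)=-(1-\xi)\int P_\tau r_t\,ds.\tag{9}$$

If $\xi=1$, the center is therefore constant.

If $\gamma=0$, the symmetry argument of [2] applies. For a solution starting from $(z,e)$, the pair $2z-r(1-s,t)$, $F(1-s,t)$ is a solution with the same data. By uniqueness, the center stays at $z$.

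Finally, two swimmers with equal heads that start as translates keep the same offset, again by uniqueness. We call them *clones*.

From now on $\xi\ne1$ and all $\gamma_i>0$. Equal heads are allowed unless stated otherwise. Let $\Lambda=\bigcup_i\Lambda(\gamma_i)$.

### 3.2 Straightening in finite time

We combine the moment method [15] with Gevrey series as in [16], and with a quadratic iteration as in [17].

**Lemma 2.** *For $0<T\le1$ and $\lambda\in\Lambda\cup\{0\}$ there is $u_{\lambda,T}\in C_c^\infty(0,T)$ such that*

$$\int e^{\lambda t}u_{\lambda,T}\,dt=1,\qquad \int e^{\lambda't}u_{\lambda,T}\,dt=0\quad(\lambda'\in\Lambda\setminus\{\lambda\}),$$

*and $\|u_{\lambda,T}\|_{H^1}\le\exp(C/T+C\sqrt\lambda-\lambda T/2)$.*

*Proof.* Let $\Pi_\lambda(x)=\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}(1+x/\lambda')$. The counting bound gives $|\Pi_\lambda(x)|\le\exp(C|x|^{1/4})$. By Cauchy's estimates, its $j$th Taylor coefficient is at most $C^j/(j!)^4$.

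In $\Pi_\lambda(-\lambda)$, the $O(\lambda^{1/4})$ factors with $\lambda'\le2\lambda$ each have modulus at least $c/\lambda$. The product of the others is at least $1/\Pi_0(2\lambda)$. Hence $|\Pi_\lambda(-\lambda)|\ge e^{-C\sqrt\lambda}$.

Take $\chi\ge0$ of integral one, supported in $(\frac12,1)$, with $|\chi^{(j)}|\le C^{j+1}(j!)^2$. Put $\chi_T(t)=T^{-1}\chi(t/T)$ and

$$u_{\lambda,T}=\frac{\Pi_\lambda(\partial_t)\chi_T}{\Pi_\lambda(-\lambda)\int e^{\lambda t}\chi_T\,dt}.$$

The series in the numerator converges in $C^\infty$, and its $C^1$ norm is at most $e^{C/T}$. The integral in the denominator is at least $e^{\lambda T/2}$. Integration by parts gives the moment conditions. ∎

**Proposition 2.** *Suppose the heads are distinct and $\beta_0=\max_i\beta(r_i)$ is small. Some $\mathbf H\in H^1_0(0,1)$, of norm at most $C\beta_0$, makes all swimmers straight at time $1$. The final states are within $C\beta_0$ of the initial states and depend continuously on them.*

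*Proof.* Let $y_{i,\lambda}(0)$ be the initial modes of swimmer $i$, as in (6). They are orthogonal to its direction. On $(0,T)$ apply

$$\mathbf H=-\sum_i\sum_{\lambda\in\Lambda(\gamma_i)}b_\lambda^{-1}y_{i,\lambda}(0)\,u_{\lambda,T}.$$

By (8) and the disjointness of the spectra, all linear modes vanish at time $T$. Lemmas 1 and 2 and estimate (6) give a constant $C_0$ such that, whenever $e^{C_0/T}\beta_0\le1$,

$$\|\mathbf H\|_{H^1}\le e^{C_0/T}\beta_0,\qquad \max_i\beta(r_i(T))\le e^{C_0/T}\beta_0^2.$$

Repeat this on consecutive intervals of lengths $T_j=\frac13(\frac23)^j$, $j\ge0$, whose sum is $1$. Let $\beta_j$ and $\mathbf H_j$ be the successive bendings and fields. If $e^{9C_0}\beta_0\le\frac12$, induction gives

$$2^{-j}\log\beta_j\le\log\beta_0+\tfrac32C_0\sum_{l<j}(\tfrac34)^l\le\log\beta_0+6C_0,\qquad \|\mathbf H_j\|_{H^1}\le(e^{9C_0}\beta_0)^{2^j}.$$

The concatenated fields converge in $H^1_0(0,1)$, uniformly in the data, and each $\mathbf H_j$ is continuous in the data. By Proposition 1(b), the solution exists on the closed interval $[0,1]$. Its bending at time $1$ is $\lim\beta_j=0$. ∎

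### 3.3 Small oscillating fields

Write $u_0=u_{0,1}$. The next lemma turns the sinusoidal drift of [2] into a stroke of finite duration that works for all the heads.

**Lemma 3.** *There are $L>0$ and $u\in C_c^\infty(0,L)$ such that, for each head $\gamma_i$, the scalar solution $y$ of (5) with forcing $u$ and zero initial data vanishes for $t\ge L$ and satisfies*

$$m_i:=\int_0^L\!\!\int_0^1y_sy_t\,ds\,dt>0.$$

*Proof.* The periodic response to $e^{i\omega t}$, $\omega>0$, is $Z(s)e^{i\omega t}$, where

$$Z''''+i\omega Z=0,\quad Z''(0)=Z''(1)=0,\quad Z'''(1)=Z'''(0)+i\omega\gamma Z(0)=-1.$$

Put $\zeta=\omega^{1/4}e^{i\pi/8}$ and $E(s)=\sum_\pm\exp(-\zeta e^{\pm i\pi/4}s)$. In the basis of exponentials decaying from either end, the boundary system has exponentially small off-diagonal blocks. Its diagonal blocks have polynomially bounded inverses. Solving them gives, in $C^3$,

$$Z(s)=\frac1{\sqrt2\,\zeta^3}\Big(E(1-s)-\frac{E(s)}{1+\sqrt2\gamma\zeta}\Big)+O(e^{-c\omega^{1/4}}).$$

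Integrating by parts, we find

$$\mathcal V(\omega):=\operatorname{Re}\int i\omega Z\overline{Z'}\,ds=-\operatorname{Re}\big[Z'''\overline{Z'}\big]_0^1=\frac{1-|1+\sqrt2\gamma\zeta|^{-2}}{\sqrt{2\omega}}+O(e^{-c\omega^{1/4}}).$$

Choose $\omega_0$ so large that $\mathcal V(\omega_0)>0$ for all the heads. Since $\hat u_0$ is entire and nonzero, we may also require $\hat u_0(\omega_0)\ne0$.

Take $u=u_0'*\psi$, where $\psi(t)=\chi(t/M)\cos\omega_0t$. Its moments against $e^{\lambda t}$ vanish for $\lambda\in\Lambda\cup\{0\}$, so $y$ returns to zero. Plancherel's formula gives

$$m_i=\frac1\pi\int_0^\infty\mathcal V(\omega)\,|\omega\hat u_0(\omega)|^2\,|\hat\psi(\omega)|^2\,d\omega.$$

The weight multiplying $|\hat\psi|^2$ is bounded and continuous, because the response to $u_0'$ is smooth and compactly supported in time. As $M\to\infty$, the measure $M^{-1}|\hat\psi|^2d\omega$ concentrates at $\omega_0$ with positive mass. So all $m_i$ are positive for large $M$. ∎

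### 3.4 Turning and swimming

Let $\mathcal S$ be the set of $n$-tuples of straight states. For $v\in\mathbb R^d$, let $\mathcal X_v(e)=P_ev$, a vector field on the unit sphere. For $a\ge0$, define two maps of $\mathcal S$:

$$\mathsf T_v:(z_i,e_i)\mapsto\big(z_i,\exp(\mathcal X_v/I_i)e_i\big),\qquad \mathsf S_a:(z_i,e_i)\mapsto(z_i+aU_ie_i,\ e_i),$$

where

$$U_i=(d-1)\frac{1-\xi}{\gamma_i+\xi}\,m_i\ne0.$$

A *word* is a finite composition of such maps.

Fix $h>0$. Let $(\Psi_\alpha)$ be a family of maps of $\mathcal S$, with $\alpha$ in a compact metric space. We call it *realizable* if, for each $\eta>0$, there are $T,\eta'>0$ and fields $\mathbf H_\alpha\in H^1_0(0,T)$ such that:

- $\mathbf H_\alpha$ is continuous in $\alpha$, and $|\mathbf H_\alpha|\le h$;
- for every $q\in\mathcal S$, the field $\mathbf H_\alpha$ takes each tuple within $\eta'$ of $q$ to a tuple within $\eta$ of $\Psi_\alpha(q)$;
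- the final tuple depends continuously on $\alpha$ and the initial tuple.

By this definition, compositions and uniform limits of realizable families are realizable.

**Proposition 3.** *Every word whose parameters depend continuously on $\alpha$ is realizable.*

*Proof.* For a small field $\mathbf H$ of compact support, let $\Phi_{\mathbf H}(q)$ be the limit as $t\to\infty$ of the motion starting from $q$. Continuous families of small fields on a fixed interval give realizable families. Indeed, Proposition 1(c) provides a uniform waiting time. Proposition 1(b) then provides $\eta'$, because $\mathcal S$ is compact modulo translations of the individual swimmers.

*Turning.* At time $1$, the linear response to $u_0(t)v$ is $(s-\bar s)P_ev/I$. By (6) and Proposition 1(c),

$$\Phi_{u_0v}=\mathsf T_v+O(|v|^2).\tag{10}$$

*Swimming.* The linear response to $u(t)v$ vanishes at time $L$. The remaining bending is $O(|v|^2)$, so by (7) relaxation changes the center and direction by $O(|v|^4)$. For each swimmer, Taylor's formula gives

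$$\Phi_{uv}(z,e)=\big(z+A_e(v),\ e+B_e(v)\big)+O(|v|^3),$$

with $A_e,B_e$ quadratic in $v$ and $B_e(v)\perp e$.

These maps are equivariant under $O(d)$, hence Lipschitz in $e$. Their traces in $v$ are fixed by every orthogonal map fixing $e$, so they are parallel to $e$. In particular, $\operatorname{tr}B_e=0$. Also $A_e(e)=0$, since a parallel field causes no motion.

Now apply $\varepsilon u(t)v$ with $v\perp e$ a unit vector. By (6),

$$P_\tau e=-\varepsilon y_sv+O(\varepsilon^2),\qquad r_t=\varepsilon y_tv+O(\varepsilon^2).$$

So (9) shows that $e\cdot(\gamma p+\xi\int r)$ changes by $(1-\xi)m_i\varepsilon^2+O(\varepsilon^3)$. At time $L$ we have $e\cdot\tau=1+O(\varepsilon^4)$, so all points have moved equally along $e$ up to $O(\varepsilon^4)$. Therefore

$$e\cdot A_e(v)=\frac{1-\xi}{\gamma_i+\xi}m_i,\qquad \operatorname{tr}A_e=U_ie.$$

For an orthonormal basis $v_1,\dots,v_d$, we obtain

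$$\Phi_{\varepsilon uv_d}\circ\dots\circ\Phi_{\varepsilon uv_1}=\mathsf S_{\varepsilon^2}+O(\varepsilon^3).\tag{11}$$

Iterate (10) $N$ times with $v/N$, and (11) $N$ times with $\varepsilon=\sqrt{a/N}$. The maps $\mathsf T_{v/N}$ and $\mathsf S_{a/N}$ have Lipschitz constant $1+O(1/N)$. Hence the iterates converge to $\mathsf T_v$ and $\mathsf S_a$, uniformly on $\mathcal S$ and for bounded $v,a$. For large $N$, all fields are bounded by $h$. ∎

**Lemma 4.** *Let $(z_i,e_i)_i\in\mathcal S$, with the pairs $(\gamma_i,e_i)$ distinct. There is a word, with parameters continuous in $x\in\mathbb R^{dn}$, that sends this tuple to $(z_i+x_i,e_i)_i$.*

*Proof.* Let $\mathcal O$ be the orbit of $(e_i)_i$ under the group generated by the $\mathsf T_v$. Turning to $f\in\mathcal O$, applying $\mathsf S_a$ and turning back translates the centers by $a(U_if_i)_i$.

It suffices to show that these vectors generate $\mathbb R^{dn}$ as a convex cone. We then express the basis vectors and their opposites by finitely many of them, and use the positive and negative parts of the coordinates of $x$.

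If the cone is proper, there is a nonzero $(c_i)_i$ with $\sum c_i\cdot f_i\ge0$ on $\overline{\mathcal O}$. For a unit vector $v$, the maps $\mathsf T_{tv}$ fix the direction $-v$ and send every other direction to $v$ as $t\to\infty$. Thus $v\cdot\sum c_i\ge0$ for all but finitely many $v$, so $\sum c_i=0$. If $f\in\mathcal O$ has distinct entries, the choice $v=-f_j$ gives $2c_j\cdot f_j\ge0$.

Such tuples are dense in $\mathcal O$. Indeed, entries with equal heads never coincide, since they undergo the same diffeomorphism. Coinciding entries with different heads have different $I_i$, so a small generic turn separates them. Finally, $f_j$ takes every value on the sphere as $f$ ranges over $\mathcal O$. Hence every $c_j=0$, a contradiction. ∎

### 3.5 Proof of Theorem 1

It remains to prove that (i) implies (ii). For orthonormal $v,w$, direct calculation gives

$$[\mathcal X_w,\mathcal X_v](e)=(w\cdot e)v-(v\cdot e)w,\qquad [\mathcal X_w,[\mathcal X_w,\mathcal X_v]]=\mathcal X_v.\tag{12}$$

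So the Lie algebra of the turning fields contains $(I_i^{-2k-1}\mathcal X_v(e_i))_i$ for all $k\ge0$. The $I_i$ are distinct and positive. A Vandermonde argument shows that this algebra has full rank everywhere on $(S^{d-1})^n$.

We use the following form of the Chow–Rashevskii theorem [18]. If a family of vector fields has full Lie rank on a connected manifold, any point can be sent to any other by a composition of their flows that is a submersion in the flow times.

Let $q$ be the limit of the free motion from the initial states, and let $q'$ be the target. First translate as in Lemma 4, then turn using a local section of that submersion. This gives a word $\Psi_\alpha$ with $\Psi_\alpha(q)=\alpha$, whose parameters are continuous in $\alpha$ on a closed coordinate ball $B\subset\mathcal S$ centered at $q'$.

Realize this word with accuracy $\eta$. Wait with zero field until the tuple is within $\eta'$ of $q$, apply $\mathbf H_\alpha$, and finish with Proposition 2. For small $\eta$ the whole field is bounded by $h$. The result is a tuple $\Theta(\alpha)\in\mathcal S$, continuous in $\alpha$, with $|\Theta(\alpha)-\alpha|\le C\eta$.

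For small $\eta$, the map $\alpha\mapsto q'+\alpha-\Theta(\alpha)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Theta(\alpha)=q'$. ∎

## 4. Steering identical swimmers

**Theorem 2.** *Let $\xi\ne1$ and $\gamma_1,\dots,\gamma_n>0$, possibly equal, and fix any initial states. The following are equivalent.*

(i) *No two swimmers are clones.*

(ii) *For every $h>0$ and all $z_1',\dots,z_n'\in\mathbb R^d$, there is a compactly supported field with $|\mathbf H|\le h$ under which, for every $i$, swimmer $i$ converges as $t\to\infty$ to a straight state with center $z_i'$.*

Section 3.1 shows that (i) is necessary. The difficulty in the converse is that different shapes may relax to the same direction. We show that their difference survives, and that a weak pulse converts it into a difference of directions.

### 4.1 Differences of shape persist

We use the Dirichlet quotient method of Bardos and Tartar [19].

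**Lemma 5.** *Let $\tau,\tau'$ be the tangents of two free solutions with the same head, and suppose $\delta=\tau-\tau'$ is initially nonzero. There is $c>0$ such that, for all large $t$,*

$$\|\delta(t)\|_{V^*}\ge c\|\delta(t)\|_{H^1}>0,\qquad \|\delta(t+1)\|_{H^1}\ge c\|\delta(t)\|_{H^1}.$$

*Proof.* Choose $t_0>0$ with $\delta(t_0)\ne0$. By Proposition 1(c), $m=\|\tau_t\|_{H^1}+\|\tau_t'\|_{H^1}$ is bounded and integrable on $[t_0,\infty)$. Put $\bar\tau=(\tau+\tau')/2$. Subtracting the equations (3) gives

$$\mathcal R(\tau)(\delta_t-\psi)-\delta_{ss}=(|\tau_s|^2-|\tau_s'|^2)\bar\tau,$$

where

$$\mathcal R(\tau)\psi=(\mathcal R(\tau')-\mathcal R(\tau))\tau_t'+\tfrac12(|\tau_s|^2+|\tau_s'|^2)\delta.$$

Let $(\cdot,\cdot)_*$ be the scalar product on $V^*$ defined by $\mathcal R(\tau(t))$. Set $D=\|\delta\|_*^2$ and $E=\|\delta_s\|_{L^2}^2$. Then $D+E$ is comparable to $\|\delta\|_{H^1}^2$, and (4) gives $\|\psi\|_*^2\le Cm^2(D+E)$.

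Test the equation with $\delta$ and with $\delta_t$. Since $\bar\tau\cdot\delta=0$ and $\bar\tau\cdot\delta_t=-\bar\tau_t\cdot\delta$, we obtain

$$E=-(\delta_t-\psi,\delta)_*,\qquad \tfrac12\dot E=-(\delta_t-\psi,\delta_t)_*+O(m)(D+E).$$

Also $\frac12\dot D=(\delta_t,\delta)_*+O(m)D$. With $\vartheta=\delta_t-\psi/2$, these give

$$\tfrac12(D\dot E-E\dot D)\le(\vartheta,\delta)_*^2-D\|\vartheta\|_*^2+\tfrac14D\|\psi\|_*^2+CmD(D+E).$$

By Cauchy–Schwarz, $\frac d{dt}(E/D)\le Cm(1+E/D)$ as long as $D>0$. So $E/D$ is uniformly bounded there. It follows that $\dot D\ge-CD$. Hence $D$ never vanishes, and both estimates hold. ∎

### 4.2 Converting shape into direction

For $w=y_s$, put $Jw=I^{-1}\int(s-\bar s)y\,d\mu$. This defines a projection onto the constants, conserved by the free linear flow.

**Lemma 6.** *Suppose two swimmers with the same head have tangents $\tau,\tau'$ within a small $\varepsilon$ of a constant $e$ in $H^1$. Under free motion, their limit directions differ by*
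$$JP_e(\tau-\tau')+O(\varepsilon\|\tau-\tau'\|_{H^1}).$$

*Proof.* Use the coordinates $a=JP_e\tau$ and $b=P_e\tau-a$, with $|b|=\|b_s\|_{L^2}$. The time-one map is smooth and fixes the points $(a,0)$. Its differential at the origin preserves $a$ and contracts $b$. By Proposition 1(c), both orbits stay $O(\varepsilon)$, and $|b_k|\le C\varepsilon\theta^k$ for some $\theta<1$.

After increasing $\theta<1$ if necessary, the differences between the orbits satisfy

$$|\Delta a_{k+1}-\Delta a_k|\le C\varepsilon(\theta^k|\Delta a_k|+|\Delta b_k|),\qquad |\Delta b_{k+1}|\le\theta|\Delta b_k|+C\varepsilon\theta^k|\Delta a_k|.$$

Summation gives $\sum_k|\Delta a_{k+1}-\Delta a_k|\le C\varepsilon(\sup_k|\Delta a_k|+|\Delta b_0|)$. For small $\varepsilon$ we can absorb the supremum, and obtain $|\Delta a_\infty-\Delta a_0|\le C\varepsilon(|\Delta a_0|+|\Delta b_0|)$. ∎

*Proof of Theorem 2.* Assume (i). Call a pair of swimmers *bad* if they have equal heads and the same limit direction under free motion. We show how to reduce the number of bad pairs without creating clones.

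Take a bad pair, with limit direction $e$ and difference $\delta$. By Lemma 5 and the compactness of $H^1\subset V^*$, there are times $t_k\to\infty$ such that

$$\delta(t_k)/\|\delta(t_k)\|_{H^1}\rightharpoonup w\ne0\quad\text{in }H^1.$$

Since $\delta\perp\bar\tau$, we have $w\perp e$.

Apply the pulse $\varepsilon g(t-t_k)e$, where $g\in C_c^\infty(0,1)$. It leaves the constant tangent $e$ fixed. Divide the difference of the new limit directions by $\|\delta(t_k)\|_{H^1}$. By Proposition 1(b) and Lemma 6, the quotient tends, as $k\to\infty$, to

$$j(\varepsilon)=Jy^\varepsilon_s|_{t=1}.$$

Here $y^\varepsilon$ solves (5) with parallel field $\varepsilon g$, with $\mathbf H_1=0$, and with initial slope $w$.

Since the pair is bad, $Jw=j(0)=0$. Thus $w$ is not constant, and some initial mode $y_\lambda(0)$ is nonzero. Taking $\phi=s-\bar s$ in (5) gives

$$j(\varepsilon)=-\frac\varepsilon I\int_0^1g(t)\sum_{\lambda\in\Lambda(\gamma)}b_\lambda y_\lambda(0)e^{-\lambda t}\,dt+O(\varepsilon^2).$$

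The series is analytic for $t>0$. By Lemma 1 it has a nonzero leading term as $t\to\infty$, so it does not vanish identically on $(0,1)$. We can therefore choose $g$ with $j(\varepsilon)\ne0$ for all small $\varepsilon\ne0$. For such $\varepsilon$ and large $k$, the pair is no longer bad.

The pulse moves each limit direction by $O(\varepsilon)+o(1)$ as $k\to\infty$, so it creates no bad pair. For any other bad pair, with difference $\tilde\delta$, Proposition 1(b) and Lemma 5 show that the difference after the pulse has norm at least

$$(c-C|\varepsilon|)\|\tilde\delta(t_k)\|_{H^1}>0.$$

So no clones are created either.

After finitely many pulses, all bounded by $h$, the swimmers relax to a tuple whose pairs $(\gamma_i,e_i)$ are distinct. Use the word of Lemma 4, with the prescribed centers $\alpha$ ranging over a closed ball about $(z_i')_i$. Realize it with accuracy $\eta$ as in Section 3.5, and then switch the field off. The limit centers are continuous in $\alpha$ and within $C\eta$ of $\alpha$. Brouwer's theorem completes the proof. ∎

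### 4.3 A whole suspension

Proposition 3 is uniform in the initial direction. In space, this gives a result that does not depend on the number of swimmers.

**Theorem 3.** *Let $d=3$, $\xi\ne1$ and $\gamma>0$. For every continuous $\mathcal D:S^2\to\mathbb R^3$ and all $h,\eta>0$, a single field with $|\mathbf H|\le h$ takes every straight state $(z,e)$ to within $\eta$ of $(z+\mathcal D(e),e)$ at a common finite time.*

*Proof.* The flows of the $\mathcal X_v$ generate the Möbius group $G$ of $S^2$, which contains $SO(3)$ by (12). (The circular analogue is familiar from identical phase oscillators [20].) Conjugating $\mathsf S_a$ by $g\in G$ gives the map $(z,e)\mapsto(z+aUg(e),e)$. So it suffices to show that the convex cone generated by $G$ is dense in $C(S^2;\mathbb R^3)$.

Otherwise, by Hahn–Banach, there is a nonzero vector measure $\sigma$ with $\int g\cdot d\sigma\ge0$ for all $g\in G$. For fixed $g$, the linear function $M\mapsto\int Mg\cdot d\sigma$ is nonnegative on $SO(3)$ and has Haar mean zero. It therefore vanishes on $SO(3)$, which spans all $3\times3$ matrices.

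Fix a component $\sigma_l$. Let $\mathcal F$ be the space of smooth functions $f$ with $\int f\circ g\,d\sigma_l=0$ for all $g\in G$. It contains the linear functions, and it is stable under every $\mathcal X_v$.

It also contains the constants. To see this, take a unit vector $v$ such that $-v$ is not an atom of $\sigma_l$. Put $f(e)=v\cdot e$ and $g=\exp(t\mathcal X_v)$, and let $t\to\infty$. Finally, for unit $v$,

$$\mathcal X_v(v\cdot e)^k=k(v\cdot e)^{k-1}-k(v\cdot e)^{k+1}.$$

By induction, $\mathcal F$ contains all powers of linear functions, hence all polynomials. Thus $\sigma=0$, a contradiction. ∎

## 5. Discussion

These results are compatible with the small-time obstructions of [4, 5, 6]. Each of our strokes drives a swimmer in a fixed sense along its own axis. To move the other way, it must turn around, and this takes time in a weak field.

The heads play three roles. They couple every bending mode to the field, they produce a net drift, and, when they differ, they separate the spectra. Only Theorem 1 needs the third role. For equal heads, we prove neither exact straightening in finite time nor control of the final directions.

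Other questions remain open. The symmetry obstruction says nothing about a headless filament that starts from an asymmetric shape, whose asymmetry a strong field might sustain by buckling. We have not studied curved targets. Hydrodynamic and magnetic interactions, which could accumulate over long maneuvers, lie outside the model.

## 6. Conclusion

For non-interacting filaments that differ only by a point head, global exact controllability to straight states fails for exactly three reasons: isotropic drag, a missing head, or two equal heads. Otherwise it holds with arbitrarily weak uniform fields, in the plane and in space. If only the limiting positions are prescribed, equal positive heads are an obstacle only for clones.

## References

1. R. Dreyfus, J. Baudry, M. L. Roper, M. Fermigier, H. A. Stone, J. Bibette. Microscopic artificial swimmers. *Nature* 437 (2005).
2. F. Alouges, A. DeSimone, L. Giraldi, M. Zoppello. Purcell magneto-elastic swimmer controlled by an external magnetic field. *IFAC-PapersOnLine* 50 (2017); arXiv:1611.02020.
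3. L. Giraldi, J.-B. Pomet. Local controllability of the two-link magneto-elastic micro-swimmer. *IEEE Trans. Automat. Control* 62 (2017).
4. L. Giraldi, P. Lissy, C. Moreau, J.-B. Pomet. Addendum to [3]. *IEEE Trans. Automat. Control* 63 (2018).
5. C. Moreau. Local controllability of a magnetized Purcell's swimmer. *IEEE Control Syst. Lett.* 3 (2019).
6. L. Palazzolo, M. Binois, L. Giraldi. Non-locally controllable but trackable magnetic head flagellated swimmer. arXiv:2511.02535.
7. Y. Mori, L. Ohm. Well-posedness and applications of classical elastohydrodynamics for a swimming filament. arXiv:2208.03350.
8. D. Albritton, L. Ohm. Rods in flows: the PDE theory of immersed elastic filaments. arXiv:2503.14440.
9. G. Dal Maso, A. DeSimone, M. Morandotti. One-dimensional swimmers in viscous fluids: dynamics, controllability, and existence of optimal controls. arXiv:1302.0901.
10. L. Amoudruz, P. Koumoutsakos. Independent control and path planning of microswimmers with a uniform magnetic field. arXiv:2101.10628.
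11. J. Zhang, P. Jain, E. Diller. Independent control of two millimeter-scale soft-bodied magnetic robotic swimmers. *Proc. IEEE ICRA* (2016).
12. P. Clément, S. Li. Abstract parabolic quasilinear equations and application to a groundwater flow problem. *Adv. Math. Sci. Appl.* 3 (1993/94).
13. J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*, Chapter 1. Springer, 1972.
14. S. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh A* 115 (1990).
15. H. O. Fattorini, D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.* 43 (1971).
16. B. Laroche, P. Martin, P. Rouchon. Motion planning for the heat equation. *Int. J. Robust Nonlinear Control* 10 (2000).
17. F. Alabau-Boussouira, P. Cannarsa, C. Urbani. Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. *NoDEA* 29 (2022).
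18. H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180 (1973).
19. C. Bardos, L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50 (1973).
20. S. A. Marvel, R. E. Mirollo, S. H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. *Chaos* 19 (2009).
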